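# Sharp Recovery Thresholds for Rare Sources of a Spreading Process with a Perceptron Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Neural Sources Spreading model of Ghio, Boncoraglio and Zdeborová, a perceptron acting on node covariates selects the sources of an epidemic, and sensors report their infection times. We ask how much one sensor says about the perceptron when the source density $\delta$ is small. For the SI model with transmission probability $\lambda$ on a random $d$-regular graph, we prove that it carries $\delta^{1-s+o(1)}$ nats, where
$$[1+\lambda(d-2)]^{s/(1+s)}=1-\lambda+\lambda(d-1)^{1/(1+s)} .$$
The exponent $s$ equals one for deterministic spreading and varies continuously with $\lambda$. For dilute sensors, we show that optimal recovery of the sources jumps from nothing to everything at a sharp threshold set by this information. Message passing needs $\delta^{-s+o(1)}$ times more sensors. A hard phase, seen so far in this model only with binary weights, therefore exists with Gaussian weights too.

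## I. Introduction

Ghio, Boncoraglio and Zdeborová [1] proposed a model in which the sources of a spreading process on $N$ nodes are chosen by a perceptron with $M$ unknown weights. They combined belief propagation with approximate message passing (BP-AMP) to recover the sources from a fraction $\rho$ of sensors. With binary weights, their simulations show an information-theoretic threshold and a larger algorithmic one, both decaying as $M/N$. With Gaussian weights, they see no transition at the source densities simulated, $\delta\gtrsim0.023$.

The decay as $M/N$ suggests that each weight costs a fixed number of sensors, and we ask what that number is. A node's own initial state carries only about $\delta\log(1/\delta)$ nats. Its infection time depends on roughly $1/\delta$ nodes, and has entropy of order one. When transmission is random, however, much of this entropy describes the delays and not the sources.

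We resolve this competition as $\delta\to0$. The useful information is a power of $\delta$ whose exponent depends on both the dynamics and the degree (Theorem 1). It determines an all-or-nothing threshold, including the leading constant, for both Gaussian and binary weights (Theorems 3 and 4). To show that a hard phase follows, we also locate the threshold of message passing up to constants (Theorem 2).

Section II fixes the model and Section III the inference problem. Section IV treats algorithms, and Sections V and VI treat the two priors. All proofs are in the appendices.

### A. Related works

Belief propagation for epidemics with independent sources was developed in [2, 3]. The optimal error of a directly observed perceptron is known rigorously [4]. A sensor far from all others gives one label for a whole block of covariate vectors, as in the sequence multi-index models of Troiani et al. [5]. They give a variational formula and a state evolution for a fixed block length and link function. Our question concerns blocks that grow as $\delta\to0$, with a noisy link produced by the epidemic.

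For $\lambda=1$, a sensor reports nested Boolean ORs, as in multiple-instance learning. There the statistical cost of a large bag is only logarithmic [6], while the classical efficient reduction pays polynomially [7]. Learning dynamics for max-pooled data are studied in [8]. To our knowledge, neither the exponent $s$ nor a sharp threshold for the model of [1] has appeared before.

All-or-nothing transitions are known for sparse signals [9–11], whereas our weights are dense. We borrow the use of information increments from [9, 11], the truncated second moment from [9, 12], and the planting trick from [13]. Our algorithm is a version of mini-batch AMP [14], and its runaway recursion resembles the one for hidden cliques [15]. AMP is optimal among first-order methods when each label depends on one covariate vector [16, 17]. Our labels are not of this form, so we prove the bound we need directly. We use Gaussian conditioning [18] and a change of measure in the spirit of [19].

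## II. The model

### A. Spreading on a regular graph

Fix $d\ge3$ and $\lambda\in(0,1]$, and let $G$ be a random $d$-regular graph on $N$ nodes. Write $x_j=1$ if $j$ is a source and $x_j=0$ otherwise. In the SI dynamics, each directed edge carries an independent geometric delay on $\{1,2,\dots\}$ with parameter $\lambda$. The infection time $Y_i$ is the least total delay of a path from a source to $i$. We put
$$b=d-1,\qquad \mu=1+\lambda(d-2),$$
so that a young outbreak grows like $\mu^t$.

### B. Perceptron prior with rare sources

The covariates $F\in\mathbb R^{N\times M}$ have independent standard Gaussian entries, and
$$x_j=x_j(u)=\mathbb 1\{F_j\cdot u>\kappa\},\qquad \delta=\mathbb P(\mathcal N(0,1)>\kappa),\qquad \kappa^2\sim2\log(1/\delta).$$
Our $\kappa$ has the opposite sign to that of [1]. We normalise the weights to $\|u\|=1$. *Gaussian* weights are thus uniform on the sphere, and *binary* weights are uniform on $\{\pm M^{-1/2}\}^M$.

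## III. Bayesian inference framework

We know $G$, $F$ and the parameters, and we observe the infection times $\mathcal O$ of $n=\rho N$ uniformly chosen sensors. Let $\alpha=N/M$, and let $\beta=\rho\alpha=n/M$ be the number of sensors per weight. We work in the dilute regime
$$\alpha\ge\delta^{-A},\qquad 0<\beta\le1/\delta ,$$
where $A=A(d,\lambda)$ is fixed in Appendix B. The positive results extend to larger $\beta$ by discarding sensors.

Both $\alpha$ and $\beta$ may depend on $\delta$. Unless stated otherwise, limits and $o(1)$ mean $N\to\infty$ followed by $\delta\to0$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d$ and $\lambda$.

### A. Measuring recovery

Following [1], we rescale the overlap so that declaring no sources scores zero and a perfect answer scores one:
$$\widetilde{\rm O}(\hat x)=1-\frac{\mathbb E\,\#\{j:\hat x_j\ne x_j\}}{\delta N}.$$
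Let $\widetilde{\rm O}_{\rm opt}$ be its maximum over all estimators. For the weights we use $q_{\rm opt}=\mathbb E\|\mathbb E[u\mid G,F,\mathcal O]\|^2$.

### B. The information in one sensor

Put independent sources of density $\delta$ on the infinite $d$-regular tree, and let $Y$ be the infection time of the root. Define the mutual information $\mathcal I=I(Y;x)$, and let $s$ solve
$$\mu^{s/(1+s)}=1-\lambda+\lambda b^{1/(1+s)}.\tag{1}$$
The left side increases with $s$ and the right side decreases. By concavity of the square root, there is a unique solution in $(0,1]$, and $s=1$ only if $\lambda=1$.

**Theorem 1.** *As $\delta\to0$,*
$$\mathcal I\asymp\frac{\delta^{1-s}}{(\log(1/\delta))^{s/2}}\quad\text{if }\lambda<1,\qquad\qquad \mathcal I\asymp1\quad\text{if }\lambda=1 .$$

For example, $s\approx0.93$ when $(d,\lambda)=(3,0.5)$ and $s\approx0.68$ when $(d,\lambda)=(11,0.1)$. Taking $\lambda$ small and $d$ large makes $s$ arbitrarily small.

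The proof shows where the information lies. A source at distance $r$ noticeably changes the chance of infection at time $t$ when its own arrival probability exceeds the background rate $\delta\mu^t$. Maximising the total probability of such arrivals over $(t,r)$ gives Eq. (1).

## IV. The algorithm

Let $R=\lceil13\log(1/\delta)/\log\mu\rceil$ and $\bar Y=\min(Y,R)$. Call a sensor *isolated* if its ball of radius $R$ is a tree and is disjoint from the balls of all other sensors. Let $F^{(i)}$ consist of the rows of $F$ in the ball of sensor $i$.

On one ball, let $\omega,\xi$ be independent standard Gaussian vectors, and generate sources by thresholding $\sqrt q\,\omega+\sqrt{1-q}\,\xi$ at $\kappa$. Define
$$g_q(\omega,\bar Y)=\mathbb E[\xi\mid\omega,\bar Y],\qquad \mathcal F(q)=\frac{\mathbb E\|g_q\|^2}{1-q}.$$
Up to scaling, $g_q$ is the output denoiser of [1]. Belief propagation computes it exactly, since the ball is a tree.

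> **Algorithm 1 (mini-batch BP-AMP).** Form disjoint batches of $\beta_kM$ isolated sensors, with $\beta_k=2^{-k-1}\beta$ for $1\le k\le\lceil\kappa^2\rceil$, followed by one batch with $\beta_k=\beta/4$. Start from $q=0$ and any unit vector $v$. For each batch:
> 1. Let $h$ be the component orthogonal to $v$ of $\sum_{i\in\text{batch}} F^{(i)\top}g_q(F^{(i)}v,\bar Y_i)$.
> 2. Define $q'$ by $(1-q')^{-1}=(1-q)^{-1}+\beta_k\mathcal F(q)$.
> 3. Replace $v$ by $\big(\sqrt q\,v+\sqrt{q'-q}\;h/\|h\|\big)/\sqrt{q'}$, and $q$ by $q'$.
>
> Output $\hat u=v$ and $\hat x=x(v)$.

A *matrix–vector algorithm* accesses $F$ only through $o(N/\log N)$ adaptively chosen products $Fv$ or $F^\top w$. It sees $G$ and $\mathcal O$, and its other computations are unrestricted. This class contains Algorithm 1, as well as the BP-AMP of [1] run for $o(N/\log N)$ iterations. Set
$$\beta_{\rm c}=\frac1{\delta\kappa^4X},\qquad X=\begin{cases}1,&\lambda<1,\\ \kappa^2,&\lambda=1.\end{cases}$$

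**Theorem 2.** *The following hold for either prior.*

*(i) If $\beta\ge C\beta_{\rm c}$, Algorithm 1 achieves $\widetilde{\rm O}(\hat x)\to1$.*

*(ii) For small $\delta$, every matrix–vector algorithm that outputs $\hat x$ and a unit vector $\hat u$ satisfies*
$$\limsup_{N\to\infty}\ \max\{\widetilde{\rm O}(\hat x),\ \mathbb E(u\cdot\hat u)^2\}\le C\big(\beta/\beta_{\rm c}+\kappa^{-2}\big).$$

These algorithms thus need $\delta^{-1+o(1)}$ sensors per weight, whatever the value of $s$.

## V. Gaussian weights

**Theorem 3.** *For Gaussian weights, let $\beta_{\rm IT}=(\log\kappa)/\mathcal I$ and fix $\varepsilon>0$. If $\beta\le(1-\varepsilon)\beta_{\rm IT}$, then $\widetilde{\rm O}_{\rm opt}$ and $q_{\rm opt}$ tend to $0$. If $\beta\ge(1+\varepsilon)\beta_{\rm IT}$, both tend to $1$.*

Two weight vectors select nearly disjoint sets of sources once their angle is much larger than $1/\kappa$. The sphere therefore acts as a discrete code with about $\kappa^M$ words. This explains both the factor $\log\kappa$ and the sharpness of the transition.

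### A. The hard phase

Theorems 1–3 give the following statement at fixed parameter values.

**Corollary.** *Fix a sufficiently small $\delta$ and any $\alpha\ge\delta^{-A}$. With Gaussian weights and*
$$2\beta_{\rm IT}/\alpha\le\rho\le c\,\beta_{\rm c}/\alpha,$$
*the optimal rescaled overlap exceeds $0.99$ as $N\to\infty$, while that of BP-AMP and every other matrix–vector algorithm stays below $0.01$. The ratio of the two endpoints is $\delta^{-s+o(1)}$.*

With directly observed labels, fitting Gaussian weights is a problem of linear inequalities. With independent sources, inference around an isolated sensor takes place on a tree. The difficulty comes from combining the two.

## VI. Binary weights

**Theorem 4.** *For binary weights, Theorem 3 holds with $\beta_{\rm IT}=(\log2)/\mathcal I$. Moreover, if $\beta\ge(1+\varepsilon)\beta_{\rm IT}$, then $u$, and hence every source, can be recovered exactly with probability tending to one.*

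This supplies the coefficient in the $1/\alpha$ law observed in [1]:
$$\rho_{\rm IT}\sim\frac{\log2}{\alpha\,\mathcal I}.$$
For $\lambda=1$, a bounded number of sensors per weight suffices however rare the sources are. For every $\lambda<1$, the number needed diverges as a power of $1/\delta$.

## VII. Conclusions

For rare sources, an infection time carries $\delta^{-s+o(1)}$ times more information than an initial state. The optimal estimator uses all of this gain, while message passing gains at most logarithmic factors. The resulting hard phase does not require discrete weights.

The results are asymptotic in $\delta$, and we do not claim that they describe the densities simulated in [1]. The threshold $\beta_{\rm c}$ is located only up to constants. Hardness is proved for matrix–vector algorithms, not for all polynomial-time algorithms. It remains open to treat dynamics with recovery, and sensors dense enough for several to be infected by the same source.

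## Appendix A: One sensor on the tree

### 1. Notation and standard inequalities

Write $f_t(x)=\mathbb P(Y=t\mid x)$, $p_t=\mathbb Ef_t$, $\ell_t=f_t/p_t$ and $S_t(x)=\mathbb P(Y\ge t\mid x)$. Let $Q$ be the law under which $Y$ and $x$ have their usual marginals but are independent, and let $\ell=\ell_Y(x)$. Let $B_t$ be the ball of radius $t$.

For a node $j$ at distance $r$ from the root, let $D_j$ be its total delay to the root. Put
$$a_{tj}=\mathbb P(D_j=t),\qquad \bar a_{tj}=\mathbb P(D_j\le t)=\mathbb P({\rm Bin}(t,\lambda)\ge r).$$
Then $a_{tj}=\frac rt\,\mathbb P({\rm Bin}(t,\lambda)=r)$ for $t\ge1$. Also $\sum_j\bar a_{tj}\le C\,\mathbb Eb^{{\rm Bin}(t,\lambda)}=C\mu^t$.

Let $Y^{(j)}$ be the infection time with $x_j$ set to $0$. By a union bound, $p_t$ and $\mathbb P(Y^{(j)}=t)$ are at most $C\delta\mu^t$. Writing $\nabla_j\phi=\phi|_{x_j=1}-\phi|_{x_j=0}$, we have
$$\nabla_jf_t=\mathbb P(D_j=t<Y^{(j)}\mid x)-\mathbb P(D_j<t=Y^{(j)}\mid x).\tag{A1}$$
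Both events lie in $\{D_j\le t\}\cap\{Y^{(j)}\ge t\}$, the intersection of a decreasing and an increasing event in the delays. Harris' inequality gives
$$|\nabla_jf_t|\le\bar a_{tj}\,S_t|_{x_j=0}.\tag{A2}$$

Let $x,x'$ be obtained by thresholding two Gaussian fields with correlation $q$ at each node. Let $\gamma(q)$ be the correlation coefficient of $x_j$ and $x'_j$. We have $\gamma(0)=0$, $\gamma(1)=1$ and $\gamma\ge-2\delta$. Differentiating the bivariate Gaussian tail gives
$$\gamma'(q)=\frac{e^{-\kappa^2/(1+q)}}{2\pi\delta(1-\delta)\sqrt{1-q^2}}\asymp\frac{\kappa}{\sqrt{1-q^2}}\exp\Big(-\frac{\kappa^2(1-q)}{2(1+q)}\Big).$$
Set $q_\star=1-(\log\kappa)^2/\kappa^2$. Integrating, we obtain for small $\delta$
$$\gamma(2/\kappa^2)\le C\delta,\qquad |\gamma|\le\kappa^{-3}\ \text{on }[-1,q_\star],\qquad 1-\gamma(q)\asymp\min(1,\kappa\sqrt{1-q}).\tag{A3}$$

Let $\mathcal E(\phi)=\delta\sum_j\mathbb E(\nabla_j\phi)^2$. We use
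$${\rm Var}\,\phi\le\mathcal E(\phi),\qquad \mathbb E\,{\rm Var}(\phi(x)\mid x')\le2(1-\gamma)\mathcal E(\phi),\qquad {\rm Cov}(\phi(x),\phi(x'))\le|\gamma|\,{\rm Var}\,\phi.\tag{A4}$$
The first two are the Efron–Stein inequality, the second applied given $x'$ with $\mathbb E\,{\rm Var}(x_j\mid x_j')\le\mathbb E(x_j-x_j')^2$. The third follows by expanding $\phi$ in products of the variables $x_j-\delta$.

Finally, $\mathsf H^2(f,f')=\sum_t(\sqrt{f_t}-\sqrt{f'_t})^2$ denotes the squared Hellinger distance. It is at most the Kullback–Leibler (KL) divergence.

### 2. The law of the infection time

**Lemma 1.** *For $\lambda<1$ and all $t\ge0$, both $\mathbb ES_t$ and $\mathbb E[S_t^2]/p_t$ are at most $C/(\delta\mu^t)$.*

*Proof.* Given $x$, let $m^k_t$ be the probability that no infection from the subtree of $k$ has reached the parent of $k$ by time $t$. Then $m^k_0=1$ and
$$m^k_{t+1}=(1-\lambda)m_t^k+\lambda(1-x_k)\prod_{l\text{ child of }k}m^l_t,\qquad S_{t+1}=(1-x_{\rm root})\prod_{k\sim\rm root}m^k_t .$$
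The mean obeys $m_{t+1}=(1-\lambda)m_t+\lambda(1-\delta)m_t^b$. Thus $e_t=1-m_t$ satisfies $e_1=\lambda\delta$ and
$$\mu e_t-Ce_t^2\le e_{t+1}\le\mu e_t+\lambda\delta .$$
Let $t_*$ be the last time with $\delta\mu^t\le c_0$, for a small constant $c_0$. The upper bound gives $e_t\le C\delta\mu^t$. The lower bound then gives $e_t\asymp\delta\mu^t$ for $1\le t\le t_*$.

From $t_*$ on, the ratio $m_{t+1}/m_t=1-\lambda+\lambda(1-\delta)m_t^{b-1}$ is at most $1-c$. Hence $\sum_{t\ge t_*}m_t^{b-1}\le C$, and
$$m_t\asymp(1-\lambda)^{(t-t_*)_+},\qquad \frac{p_t}{\mathbb ES_t}=1-\Big(\frac{m_t}{m_{t-1}}\Big)^d\asymp\min(1,\delta\mu^t)\quad(t\ge1).$$
Also $p_0=\delta$ and $S_0=1$. Since $(1-\lambda)^d\mu\le1$, we get $\mathbb ES_t\le C/\max(1,\delta\mu^t)$.

By Minkowski's inequality and independence of subtrees, $\|m_t^k\|_2$ is at most the solution of the mean recursion with $\delta/2$ in place of $\delta$. This replacement shifts $t_*$ by $O(1)$. So $\mathbb E S_t^2\le C(\mathbb ES_t)^2$, and the second bound follows. ∎

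### 3. Counting the informative arrivals

Let $L(\eta)=\log(e/\eta)$ and $U(\eta)=\sum_{t,j}\mu^t\min(\eta,\bar a_{tj}\mu^{-t})^2$.

**Lemma 2.** *Let $\lambda<1$.*

*(i) $U(\eta)\le C\eta^{1-s}L(\eta)^{-s/2}$ for $\eta\le1$, and $U(\eta)=U(1)$ for $\eta\ge1$.*

*(ii) There is a constant $\eta_0>0$ with the following property. For $\delta\le\eta\le\eta_0$, there is a set $\mathcal G_\eta$ of pairs $(t,j)$ such that $\sum_{\mathcal G_\eta}a_{tj}\ge c\,\eta^{-s}L(\eta)^{-s/2}$, and each pair satisfies $t<R$,*
$$a_{tj}\ge\eta\mu^t,\qquad \mathbb P(D_j=t<Y^{(j)})\ge\mathbb E\nabla_jf_t\ge a_{tj}/2 .$$

*Proof.* Put $\nu=b^{1/(1+s)}$ and $\lambda'=\lambda\nu/(1-\lambda+\lambda\nu)\in(\lambda,1)$. Let $\pi_t$ be the mass function of ${\rm Bin}(t,\lambda')$. Equation (1) says exactly that
$$\mathbb P({\rm Bin}(t,\lambda)=r)\,\mu^{-t}=\pi_t(r)\,(b^r\mu^t)^{-1/(1+s)}.\tag{A5}$$
For $j$ at distance $r$, the same formula gives $\bar a_{tj}\mu^{-t}$ once $\pi_t(r)$ is replaced by $\bar\pi_t(r)=\sum_{k\ge0}\nu^{-k}\pi_t(r+k)$. The usual local bounds for the binomial law give
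$$\bar\pi_t(r)\le C(1+t)^{-1/2}e^{-c|r-\lambda't|/\sqrt{1+t}},$$
and $\pi_t(r)\ge c\,t^{-1/2}$ when $|r-\lambda't|\le\sqrt t$ and $t$ is large.

(i) Group the pairs $0\le r\le t$ by their level $m=\lfloor\log(b^r\mu^t)\rfloor$. On a level, $1+t\asymp1+m$, and each $t$ allows at most two values of $r$. Moreover,
$$r-\lambda't=\frac m{\log b}-t\Big(\lambda'+\frac{\log\mu}{\log b}\Big)+O(1).$$
Hence the sum of $\bar\pi_t(r)^p$ over the level is at most $C(1+m)^{(1-p)/2}$ for $p=1,2$.

There are $\asymp b^r$ nodes at distance $r$, and $\min(\eta,y)^2\le\eta^{2-p}y^p$. Level $m$ therefore contributes to $U(\eta)$ at most
$$C\min\Big\{\eta\,e^{ms/(1+s)},\ (1+m)^{-1/2}e^{-m(1-s)/(1+s)}\Big\}.$$
Define $m_0\ge0$ by $e^{m_0/(1+s)}=\eta^{-1}L(\eta)^{-1/2}$, so that $1+m_0\asymp L(\eta)$. Sum the first bound over $m<m_0$ and the second over $m\ge m_0$. Each sum is at most $C\eta^{1-s}L(\eta)^{-s/2}$. The claim for $\eta\ge1$ holds because $\bar a_{tj}\le1$.

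(ii) Let $\mathcal G_\eta$ consist of the pairs with
$$|r-\lambda't|\le\sqrt t,\qquad 0\le\log(b^r\mu^t)-(m_0-C_0)<\log b,$$
where $C_0$ is a large constant. There are $\asymp\sqrt{L(\eta)}$ such values of $(t,r)$, all with $t\asymp L(\eta)$. By (A5), we can choose $C_0$ so that
$$\eta\mu^t\le a_{tj}\le\bar a_{tj}\le C\eta\mu^t .$$
Thus $\sum_{\mathcal G_\eta}a_{tj}\asymp\sqrt{L(\eta)}\,\eta\,e^{m_0}=\eta^{-s}L(\eta)^{-s/2}$.

Since $\lambda'>\lambda$, Hoeffding's inequality gives $\delta\mu^t\le\bar a_{tj}\le e^{-ct}$. In particular $t<R$. Now condition on the delays along the path from $j$ to the root. Any other source arriving by time $t$ must lie on this path, or reach one of its at most $t+1$ nodes by time $t$ through edges off the path. The conditional probability of $Y^{(j)}\le t$ is therefore at most $C(t+1)\delta\mu^t\le C(t+1)e^{-ct}$. This is arbitrarily small when $\eta_0$ is small. Equation (A1) and $\bar a_{tj}\le Ca_{tj}$ finish the proof. ∎

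### 4. Proof of Theorem 1

We prove the theorem together with four further estimates.

**Proposition 1.** *With $f$ and $\ell$ defined from $\bar Y$ in place of $Y$:*

*(a) $\chi^2:=\mathbb E_Q(\ell-1)^2\le CX$.*

*(b) $\mathbb E_Q[\ell\log_+(\ell/K)]\le CK^{-c}\,\mathcal I$ for $K\ge2$.*

*(c) $I(\bar Y;x\mid x')\le C(1-\gamma(q))^c\,\mathcal I$ for $q\ge0$.*

*(d) $\mathbb E\,\mathsf H^2(f(x),f(x'))\ge c(1-\gamma(q))\,\mathcal I$ for all $q$.*

By convexity, truncating $Y$ can only decrease the left sides of (a)–(c), so we may bound them for $Y$. The proof of (d) uses only times below $R$.

**The case $\lambda<1$.** Put $\mathcal W=\delta^{1-s}\kappa^{-s}$.

*Upper bound on $\mathcal I$, and (a), (b).* By (A2) and Lemma 1,
$$p_t\,\mathbb E\big(\nabla_j(\ell_t\wedge K)\big)^2\le C\min\Big(K^2\delta\mu^t,\ \frac{\bar a_{tj}^2}{\delta\mu^t}\Big).$$
We have $L(\delta)\le K\,L(K\delta)$ for $1\le K\le1/\delta$. Lemma 2(i) then gives, for every $K\ge1$,
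$$\sum_tp_t\,\mathcal E(\ell_t\wedge K)\le C\,U(K\delta)\le CK^{1-s/2}\,\mathcal W.\tag{A6}$$
The first inequality with $K=\infty$, together with (A4), proves (a).

Since $\mathbb E(\ell_t\wedge K)\le1$, Chebyshev's inequality gives $Q(\ell\ge K)\le CK^{-1-s/2}\mathcal W$ for $K\ge2$. Summing over dyadic ranges,
$$\mathbb E_Q[\ell\log\ell;\ \ell\ge K]\le CK^{-s/4}\,\mathcal W.\tag{A7}$$
Let $\psi(\ell,w)=\ell\log(\ell/w)-\ell+w$. It satisfies
$$\psi(\ell,w)\le\frac{(\ell-w)^2}w,\qquad \psi(\ell,1)\ge\frac{(\ell-1)^2}{2\max(1,\ell)}.\tag{A8}$$
Therefore
$$\mathcal I=\mathbb E_Q\psi(\ell,1)\le\sum_tp_t{\rm Var}(\ell_t\wedge2)+\mathbb E_Q(\ell-2)_++\mathbb E_Q[\ell\log\ell;\ \ell>2]\le C\mathcal W .$$
Part (b) follows from (A7) and the matching lower bound, which we prove next.

*Lower bound on $\mathcal I$, and (d).* Take $\mathcal G=\mathcal G_{K\delta}$ for a large constant $K$. Put $\mathsf A=\sum_{\mathcal G}a_{tj}$ and $\theta=\mathbb P(x_j=1,x'_j=0)=\delta(1-\delta)(1-\gamma)$. Consider the event that some $j$ has $(Y,j)\in\mathcal G$, $x_j=1$ and $x'_j=0$.

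If $Y$ is generated from $x$, this event contains the disjoint events $\{x_j=1,\ x_j'=0,\ D_j=t<Y^{(j)}\}$ for $(t,j)\in\mathcal G$. Its probability is then at least $\theta\mathsf A/2$. If $Y$ is generated from $x'$, its probability is at most
$$\theta\sum_{\mathcal G}C\delta\mu^t\le C\theta\mathsf A/K\le\theta\mathsf A/8 .$$
By data processing, $\mathbb E\mathsf H^2(f(x),f(x'))\ge\theta\mathsf A/8\ge c(1-\gamma)\mathcal W$, which proves (d). The triangle inequality bounds the left side by $4\,\mathbb E\mathsf H^2(f(x),p)\le4\mathcal I$. Taking $q=0$ gives $\mathcal I\ge c\mathcal W$.

*Part (c).* For any positive function $w$ of $(Y,x')$, we have $I(Y;x\mid x')\le\mathbb E_Q\psi(\ell,w)$. For $K\ge2$, choose
$$w=w_0+K^{-1}\mathbb 1\{w_0<1/2\},\qquad w_0=\mathbb E_Q[\ell\wedge K\mid Y,x'].$$
Then $1/K\le w\le K$. Jensen's inequality and (A8) give $Q(w_0<1/2)\le4\,\mathbb E_Q(1-\ell)_+^2\le8\mathcal I$. Use (A8) on $\{\ell\le K\}$, and $\psi(\ell,w)\le2\ell\log\ell$ on its complement. By (A4), (A6) and (A7),
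$$\begin{aligned}I(Y;x\mid x')&\le K\,\mathbb E_Q{\rm Var}_Q(\ell\wedge K\mid Y,x')+8\mathcal I/K+CK^{-s/4}\mathcal W\\&\le C\big[(1-\gamma)K^2+K^{-s/4}\big]\mathcal W .\end{aligned}$$
Take $K=2(1-\gamma)^{-1/3}$.

**The case $\lambda=1$.** Now $Y$ is the distance to the nearest source, and $\mathcal I=H(Y)$. Part (a) holds because $\bar Y$ is a function of $x$ with $R+1$ values, so that $\chi^2=R$.

Put $\sigma_t=\delta|B_t|(1-\delta)^{|B_{t-1}|}$, with $B_{-1}$ empty. Then $p_t\le\sigma_t$ and $\mathcal E(f_t)\le2\sigma_t$. Since $|B_t|$ grows geometrically, $\sum_t\sqrt{\sigma_t}\le C$. Hence $\mathcal I\le C$, and
$$\mathbb E_Q[\ell\log_+(\ell/K)]\le\sum_{t:\,p_t\le1/K}p_t\log(1/p_t)\le CK^{-1/4}.$$
From $-y\log y\le\sqrt{y(1-y)}$ and (A4),
$$H(Y\mid x')\le\sum_t\sqrt{\mathbb E\,{\rm Var}(f_t\mid x')}\le C\sqrt{1-\gamma}.$$

Finally, take the largest $t$ with $\delta|B_t|\le1/2$. For $j$ at distance $t$, consider the event that $x_j=1$, $x'_j=0$, and both configurations vanish elsewhere on $B_t$. These $\asymp1/\delta$ events are disjoint, and each has probability at least $c\delta(1-\gamma)$. On each of them $\mathsf H^2=2$. So $\mathbb E\mathsf H^2\ge c(1-\gamma)$, and $\mathcal I\ge c$ as before. Parts (b)–(d) follow. ∎

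## Appendix B: From the tree to the graph

Choose $A\ge4$ so that $\rho|B_{2R}|\le\delta^{A-1}|B_{2R}|\le\delta^4$ for small $\delta$. A random regular graph is connected with high probability, and the expected fraction of its $R$-balls that contain a cycle vanishes as $N\to\infty$. By Markov's inequality, with probability at least $1-2\delta$ for large $N$, the graph is connected and all but $\delta^3n$ sensors are isolated. We fix such a graph and sensor set from now on. The exceptional event does not affect any of our conclusions.

Let $\mathcal O_0$ list the values $\bar Y_i$ of the isolated sensors. Given $u$, the corresponding pairs $(F^{(i)},\bar Y_i)$ are independent copies of the tree model. The law of $(x,\mathcal O)$ does not depend on $u$.

**Lemma 3.** *For small $\delta$ and large $N$,*
$$H(\mathcal O\mid\mathcal O_0)\le\delta^2n,\qquad H(\mathcal O)\le\delta N,\qquad 0\le\mathcal I-I(\bar Y;x)\le\delta^2.$$

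*Proof.* Spend one bit on whether a source exists, and set all times to zero if none does. The distance to the nearest source is finite and exceeds $r$ with probability at most $(1-\delta)^r$. Hence $\mathbb EY_i^2\le C\delta^{-2}$.

For an isolated sensor, or for the root of the tree, $\mathbb P(Y\ge R)\le C\delta^{12}$. This follows from Lemma 1 if $\lambda<1$, and is immediate if $\lambda=1$. By Cauchy–Schwarz, $\mathbb E(Y-R)_+\le C\delta^5$.

A nonnegative integer variable of mean $m$ has entropy at most $(1+m)\log(1+m)-m\log m\le2\sqrt m$. So each excess $(Y-R)_+$ has entropy at most $C\delta^{5/2}$, and each full time has entropy at most $C\delta^{-1/2}$. All three claims follow. ∎

Intersections of two halfspaces in $\mathbb R^M$ have VC dimension $O(M)$. The expected uniform deviation between their empirical and true probabilities over $N$ samples is therefore at most $C\sqrt{M/N}\le C\delta^2$ [20, Thm. 8.3.23]. Thus, for any unit vectors $v,v'$, even ones depending on $F$,
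$$\frac{\mathbb E[x(v)\cdot x(v')]}{\delta N}=\mathbb E\gamma(v\cdot v')+O(\delta).$$
Let $u'$ be a sample from the posterior, and let $\varpi_j$ be the posterior probability that $x_j=1$. We have $\delta N\,\widetilde{\rm O}_{\rm opt}=\sum_j\mathbb E(2\varpi_j-1)_+\le\sum_j\mathbb E\varpi_j^2$. Consequently,
$$\widetilde{\rm O}_{\rm opt}\le\mathbb E\gamma(u\cdot u')+O(\delta),\qquad \widetilde{\rm O}(x(\hat u))=2\,\mathbb E\gamma(u\cdot\hat u)-1+O(\delta).\tag{B1}$$
Also $q_{\rm opt}=\mathbb E[u\cdot u']$.

## Appendix C: Proof of Theorems 3 and 4

Put $\Sigma=\log\kappa$ for Gaussian weights and $\Sigma=\log2$ for binary weights. For two independent draws from the prior, the standard bounds on spherical caps and Hamming balls give
$$\mathbb P(u\cdot u'\ge q_0)\le e^{-Mq_0^2/2}\quad(q_0>0),\qquad \mathbb P(u\cdot u'>q_\star)\le e^{-(1-o(1))\Sigma M}.\tag{C1}$$

### 1. Below the threshold

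Suppose $\beta\mathcal I\le(1-\varepsilon)\Sigma$. Let $Q$ now be the law under which $F$ and $\mathcal O$ are independent. Define
$$\Lambda_u=\frac{\mathbb P(\mathcal O\mid u,F)}{\mathbb P(\mathcal O)},\qquad Z=\mathbb E_u\Lambda_u,\qquad \widetilde\Lambda_u=\prod_{i\text{ isolated}}\big(\ell^{(i)}(u)\wedge\kappa\big),$$
where $\ell^{(i)}(u)$ is the likelihood ratio of $\bar Y_i$. Fix a small $\zeta>0$, and call $u$ *typical* for the data if
$$\Lambda_u\le e^{\zeta M}\min\big(\widetilde\Lambda_u,\ e^{(1-\varepsilon)\Sigma M}\big).$$

The true $u$ is typical with probability $1-o(1)$. Indeed,
$$\log\Lambda_u\le\sum_i\log\ell^{(i)}(u)-\log\mathbb P(\mathcal O\mid\mathcal O_0).$$
The last term is nonnegative, and has mean at most $\delta^2n=o(M)$ by Lemma 3. Truncating the ratios at $\kappa$ lowers the sum by an amount with mean at most $C\kappa^{-c}n\mathcal I=o(M)$, by Proposition 1(b). The sum itself is at most $n\mathcal I+o(M)$ in probability, by the law of large numbers. Markov's inequality proves the claim.

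By (A8), $\sum_tp_t{\rm Var}(\ell_t\wedge\kappa)\le2\kappa\mathcal I$. If $u\cdot u'\le q_\star$, then (A3) and (A4) give
$$\mathbb E_Q\widetilde\Lambda_u\widetilde\Lambda_{u'}\le(1+2\kappa^{-2}\mathcal I)^n\le e^{\zeta M}.$$
For larger overlaps we use the second bound in the definition of typicality, together with $\mathbb E_Q\Lambda_{u'}=1$. Thus
$$\mathbb E_Q[\Lambda_u\Lambda_{u'};\ \text{both typical}]\le\begin{cases}e^{3\zeta M},&u\cdot u'\le q_\star,\\ e^{\zeta M+(1-\varepsilon)\Sigma M},&u\cdot u'>q_\star.\end{cases}\tag{C2}$$

The truth, a posterior sample and the data have joint density $\Lambda_u\Lambda_{u'}/Z$ with respect to two independent priors and $Q$. By symmetry, the sample is also typical with probability $1-o(1)$. Moreover, $\mathbb P(Z<e^{-\zeta M})\le e^{-\zeta M}$. By (C1) and (C2), for any fixed $q_0>0$,
$$\mathbb P(u\cdot u'\ge q_0)\le o(1)+e^{4\zeta M-Mq_0^2/2}+e^{2\zeta M-\varepsilon\Sigma M/2}.$$
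This tends to zero when $\zeta$ is small enough. Hence $q_{\rm opt}\to0$, and $\widetilde{\rm O}_{\rm opt}\to0$ by (B1) and (A3).

### 2. Above the threshold

Let $I_k$ be the mutual information between $u$ and $k$ independent copies of $(F^{(i)},\bar Y_i)$. Its increment is
$$I_{k+1}-I_k=H(\bar Y_{k+1}\mid F^{(k+1)},\text{first }k\text{ copies})-H(\bar Y\mid x),$$
which is nonincreasing in $k$. Fix $\varepsilon'>0$, and set $k_-=(1-\varepsilon')\Sigma M/\mathcal I$ and $k_+=(1+\varepsilon/2)\Sigma M/\mathcal I$. When $\beta\mathcal I\ge(1+\varepsilon)\Sigma$, at least $k_+$ isolated sensors are available.

*Lower bound on $I_{k_-}$.* Apply the previous subsection to $k_-$ copies, with $\varepsilon'$ in place of $\varepsilon$. Let $Z'$ be the part of $Z$ coming from typical vectors. Then $\mathbb E_QZ'^2\le2e^{3\zeta M}$ by (C1) and (C2). Since $Z'/Z$ is the posterior probability of being typical, $Z'\ge Z/2$ with probability $1-o(1)$. Therefore
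$$\mathbb P(Z>e^{4\zeta M})\le o(1)+4e^{-4\zeta M}\,\mathbb E_QZ'^2=o(1).$$
By the law of large numbers, $\log(\Lambda_u/Z)\ge k_-\mathcal I-5\zeta M$ with probability $1-o(1)$. The negative part of this variable has mean at most $\mathbb E[Z/\Lambda_u]\le1$. As $\zeta$ is arbitrary,
$$I_{k_-}=\mathbb E\log(\Lambda_u/Z)\ge(1-\varepsilon'-o(1))\Sigma M .$$

*Upper bound on $I_{k_+}$.* For binary weights, $I_{k_+}\le\Sigma M$. For Gaussian weights, let $v$ be the direction of $u+\sigma\xi/\sqrt M$, where $\xi$ is standard Gaussian and $\sigma=1/(\kappa\log\kappa)$. The capacity of the Gaussian channel and the chain rule give
$$I_{k_+}\le\tfrac M2\log(1+\sigma^{-2})+k_+\,I\big(\bar Y;x(u)\mid x(v)\big),$$
where the last term concerns a single ball. As $N\to\infty$, $u\cdot v\to q=(1+\sigma^2)^{-1/2}$. The ball is finite, so this conditional information converges to the one in Proposition 1(c). By (A3), $1-\gamma(q)\le C/\log\kappa$. For both priors, then, $I_{k_+}\le(1+o(1))\Sigma M$.

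*Conclusion.* By concavity,
$$I_{k_++1}-I_{k_+}\le\frac{I_{k_+}-I_{k_-}}{k_+-k_-}\le\big(2\varepsilon'/\varepsilon+o(1)\big)\mathcal I .$$
As $\varepsilon'$ is arbitrary, this increment is $o(\mathcal I)$. It equals the mean KL divergence, on a fresh ball, between $f(x(u))$ and its posterior average. Let $u'$ be a posterior sample given $k_+$ copies. Proposition 1(d) and the triangle inequality give
$$c\,\mathcal I\ \mathbb E[1-\gamma(u\cdot u')]\le\mathbb E\,\mathsf H^2\big(f(x(u)),f(x(u'))\big)\le4(I_{k_++1}-I_{k_+})=o(\mathcal I).\tag{C3}$$
By (B1) and (A3), both $\widetilde{\rm O}_{\rm opt}$ and $q_{\rm opt}$ tend to one.

### 3. Exact recovery of binary weights

By (C3) and (A3), $u'$ is within Hamming distance $M/\kappa^2$ of $u$ with probability $1-o(1)$. Take a vector $w$ at distance $m$ from $u$, where $1\le m\le M/\kappa^2$. Its posterior mass is at most $\Lambda_w/(\Lambda_u+\Lambda_w)\le\sqrt{\Lambda_w/\Lambda_u}$. Given $u$, this has mean
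$$\big(1-\tfrac12\mathbb E\mathsf H^2(f(x(u)),f(x(w)))\big)^{k_+}\le e^{-c\kappa\sqrt{mM}},$$
by Proposition 1(d) and (A3). There are $\binom Mm\le e^{2\sqrt{mM}}$ such vectors. For large $\kappa$, the sum over $m$ is at most $Me^{-\sqrt M}$. Hence $\mathbb P(u'=u)\to1$. ∎

## Appendix D: Proof of Theorem 2

### 1. Analysis of Algorithm 1

*One step.* Suppose $u\cdot v\to\sqrt q$ in probability as $N\to\infty$. Let $e$ be the unit vector along the part of $u$ orthogonal to $v$. The covariates of the next batch are independent of $(u,v)$.

The function $g_q$ is continuous. It grows at most linearly, because $\|g_q\|^2\le2\log(1/\mathbb P(\bar Y\mid\omega))$. The law of large numbers therefore gives $h\cdot e/M\to r:=\beta_k\mathbb E\|g_q\|^2$. The part of $h$ orthogonal to $e$ is conditionally Gaussian, and its squared norm divided by $M^2$ also tends to $r$. Hence
$$\frac{u\cdot h}{\|h\|}\to\sqrt{\frac{(1-q)r}{1+r}}=\sqrt{q'-q},$$
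and the updated vector has overlap $\sqrt{q'}$ with $u$.

*A lower bound on $\mathcal F$.* Put $\Pi=\kappa^2q/(1-q)$. Let $\tau\ge0$ satisfy $\tau^2=\frac12\min(\Pi,\kappa^2)\le\kappa^2q$, and set $\eta=e^{-\tau^2/2}\ge\sqrt\delta$. Write $z_j=\sqrt q\,\omega_j+\sqrt{1-q}\,\xi_j$, and let $\varphi$ be the standard Gaussian density. Integrating over $\xi_j$,
$$\mathbb E[\xi_jx_j;\ \omega_j>\tau]=\sqrt{1-q}\ \varphi(\kappa)\,\mathbb P(\omega_j>\tau\mid z_j=\kappa)\ge\tfrac12\sqrt{1-q}\ \kappa\delta .$$
The quantity $\mathbb E[\xi_j;\ \omega_j>\tau,\ Y=t]$ equals this expectation times $\mathbb E\nabla_jf_t$. Also
$$\mathbb P(\omega_j>\tau,\ Y=t)\le\eta\,\mathbb P(Y^{(j)}=t)+\delta a_{tj}\le C\delta(\eta\mu^t+a_{tj}).$$
Applying Jensen's inequality on each of these events gives
$$\mathcal F(q)\ge c\,\delta\kappa^2\sum_{t<R}\sum_j\frac{(\mathbb E\nabla_jf_t)^2}{\eta\mu^t+a_{tj}}\ge c\,\delta\kappa^2X\eta^{-s/2}.$$
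The last inequality is checked in three cases.

- If $\lambda<1$ and $\eta\le\eta_0$, sum over $\mathcal G_\eta$.
- If $\lambda<1$ and $\eta>\eta_0$, keep only the root at $t=0$.
- If $\lambda=1$, keep the nodes at distance $t$, for the $\asymp\kappa^2$ times with $b^t\ge1/\eta$ and $\delta|B_t|\le1/2$. There $\mathbb E\nabla_jf_t\ge1/2$, so each time contributes at least $1/(8\eta)$.

*Iteration.* We have shown that
$$\Pi_k\ge\Pi_{k-1}+c\,(\beta_k/\beta_{\rm c})\exp\big(\tfrac s8\min(\Pi_{k-1},\kappa^2)\big).$$
If $\beta/\beta_{\rm c}$ exceeds a large constant, induction gives $\Pi_k\ge\min(\kappa^2,16k/s)$. Thus $\Pi\ge\kappa^2$ before the last batch, and $\Pi\ge ce^{s\kappa^2/8}$ after it. Hence $\kappa^2(1-q)\to0$, and (A3) and (B1) prove part (i).

### 2. The lower bound

Set $q_0=\kappa^{-2}$ and $z=Fu$. We may assume that the right queries $v$ are orthonormal, that the left queries $w$ are orthonormal, and that $\hat u$ lies in the span of the right queries. Let $T=o(N/\log N)$ bound the number of queries. In this subsection, $o(\cdot)$ refers to $N\to\infty$ only.

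We generate the sources from $z'=\sqrt{1-\sigma^2}\,z+\sigma\xi'$ instead of $z$, where $\sigma=N^{-2}$ and $\xi'$ is independent standard Gaussian noise. This changes $x$ with probability $o(1)$. In the *null model*, $\mathcal O$ is instead independent of everything else.

Let $V$ and $W$ be the spans of the right and left queries answered so far, and let $q=\|P_Vu\|^2$. We *stop* the run just before answering a query that would make $q>q_0$.

*Step 1: a Brownian representation.* Fix $u$, the algorithm's coins and the value of $\mathcal O$ in the null model. Given the past, $P_W^\perp FP_V^\perp$ is still standard Gaussian. Thus $z=\hat z+P_W^\perp FP_V^\perp u$, where $\hat z$ is determined by $u$ and the past, and the remainder has law $\mathcal N(0,(1-q)P_W^\perp)$.

We can produce the new part of each answer from a standard Brownian motion $(\omega_q)$ in $\mathbb R^N$, as follows.

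- For a right query raising $q$ to $q'$, set $P_W^\perp Fv=P_W^\perp(\omega_{q'}-\omega_q)/(u\cdot v)$. Use fresh noise if $u\cdot v=0$.
- For a left query, give $P_V^\perp F^\top w$ the component $w\cdot(\omega_1-\omega_q)/\sqrt{1-q}$ in the direction of $P_V^\perp u$. Use fresh noise in the other directions of $V^\perp$.

By induction, $\omega_1=\hat z+P_W^\perp(\omega_1-\omega_q)$, and the increments of $P_W^\perp\omega$ after time $q$ remain Brownian given the past. So the simulated transcript and $\omega_1$ have the same joint law as the real transcript and $z$. This holds for every value of $\mathcal O$. Weighting by $\mathbb P(\mathcal O\mid z')$ shows that it holds in the true model as well.

From now on, information quantities are conditional on $u$, the coins and the fresh noise. The stopped transcript is a function of
$$\mathcal T=(\mathcal O,\ \omega_{[0,q_0]},\ y),\qquad y_k=w_k\cdot(\omega_1-\omega_{q_0}).$$
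Each $w_k$ is determined by $\mathcal O$, $\omega_{[0,q_0]}$ and $y_1,\dots,y_{k-1}$. We pad the list to exactly $T$ orthonormal vectors, and let $W$ now denote their span.

*Step 2: information bounds.* Given $(\mathcal O,\omega_{[0,2q_0]},z')$, the vector $\omega_1$ is an isotropic Gaussian with variance at least $\sigma^2/2$. So each $y_k$ has differential entropy at least $-C\log N$ given these variables and the earlier $y$'s. Its unconditional entropy is at most $C\log N$, because $\mathbb Ey_k^2\le N$. Hence
$$I\big(y;\ \omega_{2q_0},z'\mid\mathcal O,\omega_{[0,q_0]}\big)\le CT\log N=o(N).\tag{D1}$$

Let $J=I(\mathcal O;\omega_{2q_0})$. An isolated sensor contributes at most $\sum_t{\rm Var}(\mathbb E[f_t\mid\omega_{2q_0}])/p_t$, which is at most $\gamma(2q_0)\chi^2$ by (A4). Lemma 3, Proposition 1(a) and (A3) give
$$J\le Cn\delta X.\tag{D2}$$

Put $\xi=(\omega_{2q_0}-\omega_{q_0})/\sqrt{q_0}$. Given $(\mathcal T,\omega_1)$, its mean is $\sqrt{q_0}\,(\omega_1-\omega_{q_0})/(1-q_0)$. Thus $\mathbb E\|P_W\xi\|^2\ge q_0\,\mathbb E\|y\|^2$.

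If $W$ and $\xi$ were independent, we would have $\mathbb Ee^{\|P_W\xi\|^2/4}=2^{T/2}$. The variational formula for the KL divergence and (D1) therefore give
$$q_0\,\mathbb E\|y\|^2\le\mathbb E\|P_W\xi\|^2\le4I(\mathcal T;\xi)+2T\le4J+o(N).$$

*Step 3: stopping is unlikely.* In the null model, the $y_k$ are independent $\mathcal N(0,1-q_0)$ variables, independent of $(\mathcal O,\omega_{[0,q_0]})$. By the entropy lower bound of Step 2, the KL divergence of the true law of $\mathcal T$ from its null law is at most
$$J+\mathbb E\|y\|^2+o(N)\le5J/q_0+o(N).$$

In the null model, the span $V$ at the end of the unstopped run is independent of $u$. Both priors satisfy $\mathbb Ee^{h\cdot u}\le e^{\|h\|^2/(2M)}$. Averaging over Gaussian $h\in V$ gives $\mathbb Ee^{M\|P_Vu\|^2/4}\le2^{T/2}$. The null probability of stopping is therefore at most $2^{T/2}e^{-Mq_0/4}$. By data processing and (D2),
$$\mathbb P(\text{stop})\le\frac{5J/q_0+o(N)}{Mq_0/4-T}\le C\beta\delta X\kappa^4+o(1)=C\beta/\beta_{\rm c}+o(1).$$
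If the run does not stop, then $(u\cdot\hat u)^2\le q_0$. This proves the bound for $\hat u$.

*Step 4: the sources.* By (D1), (A3) and Lemma 3,
$$I(x;\mathcal T)\le N\gamma(q_0)+H(\mathcal O)+o(N)\le C\delta N .$$
Let $\varpi_j=\mathbb P(x_j=1\mid\mathcal T)$. The $x_j$ are independent, and the KL divergence of ${\rm Bernoulli}(\varpi)$ from ${\rm Bernoulli}(\delta)$ is at least $c\kappa^2$ when $\varpi>1/2$. Hence
$$\sum_j\mathbb P(\varpi_j>1/2)\le C\delta N/\kappa^2 .$$
We have $\delta N\,\widetilde{\rm O}(\hat x)=\sum_j\mathbb E[\hat x_j(2x_j-1)]$. Runs that do not stop therefore contribute at most $C\kappa^{-2}$ to $\widetilde{\rm O}(\hat x)$. Runs that stop contribute at most $\mathbb P(\text{stop})+o(1)$, because the number of sources concentrates at $\delta N$. This proves part (ii). ∎
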